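# A Short Proof that Sparse Causal Models can be Learned with Polynomially Many Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Claassen, Mooij and Heskes showed that a causal model over $N$ observed variables, with a given bound $k$ on the node degree, can be learned from a faithful independence oracle in $O(N^{2(k+2)})$ tests. The output is the complete partial ancestral graph, and the underlying DAG may have latent and selection variables. This paper gives a short proof of their theorem. We keep their idea of closing a candidate set under separating sets found earlier, and justify it by one argument about the colliders of a single walk. The search becomes one loop, with no PC stage and no intermediate orientations. For $k\ge2$ it needs at most $N^{2k+1}$ tests. It remains polynomial if only the number of parents and undirected neighbours of each node is bounded.

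## 1 Introduction

Conditional independencies carry information about cause and effect, even when some causes are hidden and the sample is selected (Spirtes et al., 2000). Extracting this information looks expensive. A pair of variables out of $N$ has $2^{N-2}$ possible conditioning sets, and the related task of finding a minimal Bayesian network is NP-hard even with an independence oracle (Chickering et al., 2004).

Claassen, Mooij and Heskes (2013) proved that for sparse causal models a polynomial number of tests is nevertheless enough. Their FCI+ algorithm uses $O(N^{2(k+2)})$ tests at node degree at most $k$. Its correctness proof occupies an eleven-page supplement (Claassen et al., 2014).

In this article we derive the theorem, in the same generality, from two classical facts about separation and one further lemma. All three are proved in full in the Appendix. As in the original, we take from the literature the representation of causal models by ancestral graphs, and the final orientation rules, which make no tests.

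**Graphical causal models**

A *mixed graph* has at most one edge between two distinct nodes, of type $\to$, $\leftrightarrow$ or $-$. Each end of an edge is an *arrowhead* or a *tail*. We write

$$Pa(X)=\{U: U\to X \text{ or } U - X\}$$

and call these nodes the *parents* of $X$. Thus undirected neighbours count as parents throughout. The set $Ant(X)$ of nodes *anterior* to $X$ consists of $X$, its parents, their parents, and so on. We put $Ant(X,Y)=Ant(X)\cup Ant(Y)$. The graph is *ancestral* if:

- **(A1)** an arrowhead at $U$ on an edge between $U$ and $W$ implies $U\notin Ant(W)$;
- **(A2)** no node has both an arrowhead and an undirected edge.

A *walk* may repeat nodes and edges. An interior position of a walk is a *collider* if both its edges have an arrowhead there, and a *noncollider* otherwise. We refer to positions by the nodes that occupy them.

For distinct $X,Y\notin\mathbf Z$, a walk between $X$ and $Y$ is *open* given $\mathbf Z$ if all its colliders, and none of its noncolliders, lie in $\mathbf Z$. If there is no such walk, $\mathbf Z$ *separates* $X$ and $Y$. This is the standard walk form of $m$-separation (see van der Zander et al., 2019). We call a separating set *minimal* if no single node can be dropped from it. Adjacent nodes are never separated. An ancestral graph is *maximal*, or a MAG, if every nonadjacent pair has a separating set.

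Consider a causal DAG with observed variables $\mathbf V$, latent variables $\mathbf L$ and selection variables $\mathbf S$. There is a MAG $\mathcal M$ on $\mathbf V$ in which $\mathbf Z$ separates $X$ and $Y$ exactly when $\mathbf Z\cup\mathbf S$ $d$-separates them in the DAG (Richardson and Spirtes, 2002, §4). The *complete partial ancestral graph* (PAG) records the adjacencies of $\mathcal M$ and the edge marks common to all MAGs with the same separations. From now on all graphical notions refer to $\mathcal M$.

**C-LEARN**

**Definition 1.** A **faithful oracle** answers the query $X\perp\!\!\!\perp Y\mid\mathbf Z$ in constant time, with "yes" exactly when $\mathbf Z$ separates $X$ and $Y$ in $\mathcal M$.

The task, named C-LEARN by Claassen et al. (2013), is the following.

INSTANCE: A faithful oracle on $N$ variables, and a number $k$ such that $\mathcal M$ has node degree at most $k$.

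TASK: Return the complete PAG of $\mathcal M$.

## 2 Why hidden variables make the search difficult

### 2.1 Searching for separating sets

The following result reduces C-LEARN to finding one separating set for each nonadjacent pair.

**Orientation theorem** (Zhang, 2008). *Given the adjacencies of a MAG and any one separating set for each nonadjacent pair, the FCI orientation rules $\mathcal R0$–$\mathcal R10$ produce its complete PAG, in polynomial time and without independence tests.*

In a DAG, the parents of one of two nonadjacent nodes separate the pair, so the PC algorithm only has to try small sets (Spirtes et al., 2000). In a MAG, a separating set may have to contain many nodes adjacent to neither member of the pair. FCI finds them by a subset search that can take exponential time (Spirtes et al., 1999). RFCI omits that search and may keep extra edges (Colombo et al., 2012).

More recently, Meek and Sadeghi (2026) extended FCI to a larger class of mixed graphs, and gave a polynomial bound on the number of tests under their assumptions. Their method alternates the search with edge orientation, and builds on new characterizations of separation equivalence. We do not use those results.

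### 2.2 The FCI+ approach

FCI+ guesses the neighbours of $X$ and $Y$ that are ancestors of the pair. It then repeatedly adds the stored separating sets of pairs already in the set. Lemma 7 of Claassen et al. (2013) states that this *hierarchy* separates $X$ and $Y$, once the other nonadjacent pairs among their ancestors have been dealt with.

Their correctness proof has three parts:

1. The pairs missed by PC form a recognizable pattern in a partially oriented skeleton, and can be handled in a suitable order (their Lemmas 3–5).
2. Each required node that is adjacent to neither $X$ nor $Y$ lies in *some* minimal separating set of another pair (their Lemma 6).
3. The algorithm may have stored a different set for that pair, so a further recursive argument shows that the node still enters the hierarchy (their Lemma 7).

We borrow from them the hierarchy, the pruning of separating sets, and the plan of settling ancestors first. The grouping of colliders used below is also related to Lemma 17 of their supplement. That lemma, a tool for part 2, turns a connecting path into a bidirected path of a marginal MAG in six steps.

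The new step is to apply such a grouping directly to the closed set. It then yields edges of $\mathcal M$ itself, and these contradict maximality. We never ask which individual nodes a separating set needs, so parts 2 and 3 disappear. All pairs are treated alike, so the pattern of part 1 is not needed either.

## 3 Separating sets

Complete proofs of the statements below are in Appendix A.

### 3.1 Two classical facts

The first fact is the walk form of the inducing path criterion (Verma and Pearl, 1990; Richardson and Spirtes, 2002).

**Lemma 1.** If a walk between distinct nodes $X$ and $Y$ has all its colliders in $Ant(X,Y)$, then every set that separates $X$ and $Y$ contains a noncollider of this walk.

The second says that pruning removes all nodes that are not anterior to the pair (Tian et al., 1998; Spirtes et al., 1999).

**Lemma 2.** Every minimal separating set for $X$ and $Y$ is contained in $Ant(X,Y)$.

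### 3.2 Closed sets separate

**Definition 2.** The **rank** of a pair $\{X,Y\}$ is $|Ant(X,Y)|$.

The rank appears only in the analysis. The key result is:

**Lemma 3.** Let $X$ and $Y$ be nonadjacent in a MAG, and let

$$\{X,Y\}\cup Pa(X)\cup Pa(Y)\ \subseteq\ \mathbf H\ \subseteq\ Ant(X,Y).$$

Suppose that every nonadjacent pair in $\mathbf H$ of smaller rank than $\{X,Y\}$ is separated by a subset of $\mathbf H$. Then $\mathbf H\setminus\{X,Y\}$ separates $X$ and $Y$.

*In words*: a set of anterior nodes that contains the parents, and suffices for the lower-ranked pairs inside it, also suffices for $X$ and $Y$.

The proof selects, from an open walk, a subsequence of colliders none of which is anterior to its predecessor or successor. Consecutive selected nodes cannot be separated inside $\mathbf H$, so they are adjacent. They therefore form a walk from $X$ to $Y$ without noncolliders, and by Lemma 1 no set at all separates $X$ and $Y$.

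### 3.3 Search strategy

A suitable $\mathbf H$ is supplied by the hierarchy of Claassen et al. (2013).

**Definition 3.** Let $\mathcal I$ be a table that holds a separating set $\mathcal I(U,W)$ for some unordered pairs. A set is **closed** if it contains $\mathcal I(U,W)$ whenever it contains $U$ and $W$ and that entry exists. The **hierarchy** $HIE(\mathbf X,\mathcal I)$ is the smallest closed set containing $\mathbf X$.

**Example 1.** Take the standard five-node MAG

$$X\leftrightarrow U\leftarrow Z\to W\leftrightarrow Y,\qquad U\to Y,\qquad W\to X.$$

Only $\{U,W,Z\}$ separates $X$ and $Y$, although $Z$ is adjacent to neither. The parents of the pair are $U$ and $W$, whose only minimal separating set is $\{Z\}$. Once that set is stored, the hierarchy of $\{X,Y,U,W\}$ includes $Z$.

The learner knows neither the parents nor the ranks. It can make up for the first by trying all small starting sets, and for the second by repeating the search $N$ times.

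## 4 Implementing C-LEARN as a single loop

**Algorithm 1** Closure search

```
In : variables V, faithful oracle, size bound s
Out: complete PAG over V

1: I ← empty table
2: repeat N times
3:   for all pairs {X,Y} and all B ⊆ V \ {X,Y} with |B| ≤ s do
4:     Z ← HIE({X,Y} ∪ B, I) \ {X,Y}
5:     if I(X,Y) is undefined and X ⊥⊥ Y | Z then
6:       while X ⊥⊥ Y | Z \ {W} for some W in Z do Z ← Z \ {W}
7:       I(X,Y) ← Z
8: G ← the graph on V joining the pairs without an entry in I
9: return the result of the orientation rules on G and I
```

**Theorem 1.** Let the oracle be faithful to a MAG $\mathcal M$ on $N$ nodes. In each of the following cases Algorithm 1 returns the complete PAG of $\mathcal M$, in time polynomial in $N$ for fixed $s$.

1. Every node has at most $d$ parents (counting undirected neighbours), and $s=2d$. At most $\frac12(N^{2d+3}+N^4)$ tests are made.
2. Every node has degree at most $k$, where $k\ge2$, and $s=2k-2$. At most $N^{2k+1}$ tests are made.

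Case 1 with $d=k$ already solves C-LEARN in at most $N^{2(k+2)}$ tests for every $k\ge0$. This is the theorem of Claassen et al. (2013). Case 2 is a refinement.

**Complexity analysis**

The lines of Algorithm 1 contribute as follows.

- l.2–5: there are $N$ rounds, fewer than $N^2/2$ pairs, and at most $N^s$ sets $\mathbf B$ per pair. This gives at most $N^{s+3}/2$ tests.
- l.4: a hierarchy is computed in $O(N^3)$ steps and without tests, by reading each table entry at most once.
- l.6: pruning happens at most once per pair. It takes fewer than $N$ passes of fewer than $N$ tests each, so at most $N^4/2$ tests in total.
- l.9: orientation takes polynomial time and no tests.

The total is at most $\frac12(N^{s+3}+N^4)$ tests, and lines 1–8 take $O(N^{s+6})$ steps. In case 2 the search therefore stays within $O(N^{2(k+2)})$ even when all bookkeeping is counted.

## 5 Discussion

The polynomial bound for sparse causal discovery comes down to Lemma 3. Beyond the parents of a pair, everything needed to separate it is contained in the separating sets of lower-ranked pairs, whichever minimal sets were stored.

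Sparsity is used only to enumerate the parents. For this reason case 1 of Theorem 1 allows any number of children and bidirected edges at a node.

These are worst-case results for an exact oracle and a known sparsity bound. The conditioning sets can be large, and we make no claim about finite samples. The screening steps of FCI+, though unnecessary for the theorem, may well save many tests in practice. We also do not know whether the exponent can be lowered to the $k+2$ that PC achieves without hidden variables.

## Appendix A. Proofs

We use two immediate consequences of the definitions.

**(F1)** *If $C$ has an arrowhead and $C\in Ant(W)$, then there is a directed path, possibly trivial, from $C$ to $W$. If also $W\ne C$, then $W\notin Ant(C)$.*

By (A2), each successive edge on a path of parents from $C$ to $W$ is directed. If the last edge is $P\to W$, then (A1) gives $W\notin Ant(P)\supseteq Ant(C)$.

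**(F2)** *Every noncollider of a walk is anterior to a collider or an endpoint of that walk.*

Leave the noncollider through a tail and continue in that direction. Each noncollider met next is again left through a tail: by definition if it was entered through an arrowhead, and by (A2) if it was entered through an undirected edge.

**Lemma 1.** *(inducing walks)*

*Proof.* Let $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$ contain no noncollider of the given walk. Consider the walks between $X$ and $Y$ with no noncollider in $\mathbf Z$ and all colliders in $\mathbf Z\cup Ant(X,Y)$. Choose one with the fewest collider positions outside $\mathbf Z$.

Suppose it has such a position, at a node $C$. By (F1) there is a directed path from $C$ to an endpoint, say $Y$. If this path avoids $\mathbf Z$, substitute it for the part of the walk after that position. Otherwise insert a detour at that position, along the path to its first node in $\mathbf Z$ and back.

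In both cases the chosen collider disappears, all new noncolliders are outside $\mathbf Z$, and any new collider is in $\mathbf Z$. This contradicts the choice of the walk. So the walk is open, and $\mathbf Z$ does not separate $X$ and $Y$. □

**Lemma 2.** *(minimal separating sets are anterior)*

*Proof.* Suppose a minimal separating set $\mathbf Z$ is not contained in $Ant(X,Y)$. Choose $W\in\mathbf Z\setminus Ant(X,Y)$ with $|Ant(W)|$ as large as possible. Some walk between $X$ and $Y$ is open given $\mathbf Z\setminus\{W\}$. It is not open given $\mathbf Z$, so it has $W$ as a noncollider.

By (F2), $W$ is anterior to a collider $C\in\mathbf Z\setminus\{W\}$. Then $C\notin Ant(X,Y)$, and (F1) gives $C\notin Ant(W)$. Hence $Ant(C)\supsetneq Ant(W)$, contrary to the choice of $W$. □

**Lemma 3.** *(closed sets separate)*

*Proof.* Suppose not, and let $\pi$ be a shortest walk from $X$ to $Y$ that is open given $\mathbf H\setminus\{X,Y\}$. Then $X$ and $Y$ occur only at its ends. So its colliders lie in $\mathbf H\setminus\{X,Y\}$, and its noncolliders lie outside $\mathbf H$.

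*The ends of the walk.* The second node $U$ of $\pi$ is not $Y$. The first edge has an arrowhead at $U$, since otherwise $U$ would be a noncollider in $Pa(X)\subseteq\mathbf H$. Likewise, the last edge has an arrowhead at the penultimate node. So $\pi$ follows zero or more directed edges from $U$ until it meets a collider, which must happen before $Y$.

Let $C_1,\dots,C_m$ be the colliders of $\pi$, in order. We have $U\in Ant(C_1)$, and $U\notin Ant(X)$ by (A1). With the same argument at the other end,

$$C_1\notin Ant(X),\qquad C_m\notin Ant(Y).\tag{1}$$

*Grouping the colliders.* Call a run of consecutive terms of $C_1,\dots,C_m$ a *block* if all its terms are anterior to one of them, its *top*. Single terms are blocks. Split the sequence into as few blocks as possible, with tops $T_1,\dots,T_r$, and put $T_0=X$ and $T_{r+1}=Y$. Then

$$T_i\notin Ant(T_{i-1})\cup Ant(T_{i+1})\qquad(1\le i\le r).\tag{2}$$

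Indeed, if a top were anterior to a neighbouring top, their blocks could be merged. The two end cases follow from (1), since $C_1\in Ant(T_1)$ and $C_m\in Ant(T_r)$.

*Each pair $\{T_i,T_{i+1}\}$, $0\le i\le r$, has smaller rank than $\{X,Y\}$.* By (2), $T_1\in Ant(Y)\setminus Ant(X)$, so $Y\notin Ant(X)$. Symmetrically, $X\notin Ant(Y)$. Any top $T$ is anterior to $X$ or $Y$, say to $X$. Then $Y\notin Ant(T)$ by transitivity, and $X\notin Ant(T)$ by (F1). So neither $X$ nor $Y$ is anterior to any other term of $T_0,\dots,T_{r+1}$. Since $r\ge1$, each set $Ant(T_i,T_{i+1})\subseteq Ant(X,Y)$ misses $X$ or $Y$.

*Each such pair is adjacent.* The two nodes are distinct by (2). On the part of $\pi$ between them, every collider belongs to the block of one of them, and so lies in $Ant(T_i,T_{i+1})$. Every noncollider lies outside $\mathbf H$. By Lemma 1, no subset of $\mathbf H$ separates the pair. By hypothesis, it is therefore adjacent.

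Thus $X,T_1,\dots,T_r,Y$ is a walk in $\mathcal M$. By (2), none of its edges has a tail at an interior position. So it has no noncolliders, and its colliders lie in $Ant(X,Y)$. By Lemma 1, no set separates $X$ and $Y$. This contradicts the maximality of $\mathcal M$. □

**Theorem 1.** *(correctness of the closure search)*

*Proof.* Every entry of $\mathcal I$ is a minimal separating set. Hence adjacent pairs never receive an entry, and by Lemma 2 every set $Ant(X,Y)$ is closed at all times.

We show by induction on $n$ that after round $n$, every nonadjacent pair of rank at most $n$ has an entry. For $n=0$ there is nothing to show. Let $\{X,Y\}$ be a nonadjacent pair of rank at most $n$. It suffices to exhibit a set $\mathbf B$, tried in round $n$, for which line 4 produces a separating set.

*Case 1.* Take $\mathbf B=Pa(X)\cup Pa(Y)$. It has at most $s$ elements and contains neither $X$ nor $Y$. Put $\mathbf H=HIE(\{X,Y\}\cup\mathbf B,\mathcal I)$. Since $Ant(X,Y)$ is closed, $\mathbf H\subseteq Ant(X,Y)$. By induction, every nonadjacent pair in $\mathbf H$ of smaller rank has an entry, and that entry is contained in the closed set $\mathbf H$. By Lemma 3, $\mathbf H\setminus\{X,Y\}$ separates $X$ and $Y$.

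*Case 2.* If $X$ and $Y$ both have at most $k-1$ parents, the same argument applies. Otherwise one of them, say $X$, has $k$ parents and hence no other neighbours. The second node of every walk from $X$ to $Y$ is then a noncollider in $Pa(X)$. So every subset of $\mathbf V\setminus\{X,Y\}$ containing $Pa(X)$ separates the pair. Take $\mathbf B=Pa(X)$, which has size $k\le2k-2$.

Ranks are at most $N$, so after $N$ rounds the table holds a separating set for exactly the nonadjacent pairs. By the orientation theorem, line 9 returns the complete PAG. The bounds on tests and time were derived in §4. □
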